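\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[vlined,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Gradient Descent with Scheduled Weight Decay\\ Almost Always Avoids All Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomly initialized gradient descent avoids strict saddle points, but it can converge with positive probability to a saddle whose Hessian has no negative eigenvalue. We show how to avoid all saddles of real-analytic objectives. The method is gradient descent with weight decay toward a random point, run with one explicit schedule in which a vanishing fraction of the coefficients are small and negative. The schedule is the same for every objective and every dimension. For almost every initialization, bounded iterates converge to a true local minimizer. The method uses no injected noise, function values, higher derivatives or stored gradients. For $C^\infty$ objectives, no method that stays in the span of its initial points and gradients has this property.
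\end{abstract}

\section{Introduction}
Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht \cite{lee2019} proved that the standard first-order methods almost never converge to a critical point at which the Hessian has a negative eigenvalue. To conclude that these methods find local minimizers, one must assume that every saddle is strict in this sense. The assumption fails for $x^3+x^4$, where gradient descent with a small step-size converges to the inflection point from every positive starting point. It also fails for the quartics $\sum q_{ij}x_i^2x_j^2$ discussed at the end of \cite{lee2019}, where deciding whether the origin is a local minimizer is co-NP-complete \cite{murty}.

We ask whether random initialization can suffice when nothing is assumed about the saddles. Consider the iteration
\begin{equation}\label{eq:main}
x_{k+1}=x_k-\alpha s_k\nabla f(x_k)-\beta_k(x_k-a).
\end{equation}
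This is gradient descent with a step-size schedule $s_k$ and weight decay $\beta_k$ toward an \emph{anchor} $a$. The points $x_0$ and $a$ are drawn at random once, and the scalars $s_k,\beta_k$ are fixed before $f$ is chosen. Our main result, Theorem~\ref{thm:main}, gives a single schedule for which bounded runs of \eqref{eq:main} almost surely converge to a local minimizer, for every real-analytic $f$. The saddles may be degenerate to any order, and the critical set may be singular and of any dimension.

The iteration cannot tell that it is near a saddle, and it cannot compare two points and keep the better one. It can move in only two directions at each step. The proof rests on a geometric fact about analytic functions (Theorem~\ref{thm:slice}): for almost every anchor, these two directions generate an affine subspace on which every local minimizer of the restriction of $f$ is a local minimizer in the whole space.

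As in \cite{lee2019}, the guarantee is asymptotic. Our schedule is extremely slow, and we do not propose it for practical use.

\subsection{Related work}
Almost sure avoidance of strict saddles was proved for gradient descent in \cite{lee2016,panageas2017} and for a broad family of methods in \cite{lee2019}. Later work covers momentum \cite{oneill}, vanishing and other time-varying step-sizes \cite{panageas2019,musat2026}, a stabilized line search \cite{musat2025}, nonsmooth problems \cite{davis}, and stochastic methods \cite{qiu}. All of these results need negative curvature at the saddle.

Anandkumar and Ge \cite{anandkumar} use third derivatives to reach third-order stationary points, and show that the fourth-order problem is NP-hard. Annealing methods \cite{gelfand} leave arbitrary saddles, and even local minima, by adding fresh full-dimensional noise at every step. A method that may compare function values at arbitrary points can also search exhaustively. We know of no earlier published result in which a fixed noiseless recursion, linear in the gradient, converges to local minimizers of all analytic functions.

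Several of our ingredients are borrowed. Vanishing decay toward an anchor is Halpern's iteration \cite{halpern}. Generic quadratic regularization is a standard way to obtain a Morse function; see \cite{bottman}. Negative step-sizes were used for min-max problems in \cite{shugart}, and Lie brackets underlie extremum seeking \cite{durr}. Lemma~\ref{lem:anchor} uses a dimension count of the kind in \cite{dil}. Proposition~\ref{prop:settle} uses the thin-slab estimate of \cite{jin}, and Proposition~\ref{prop:converge} uses the {\L}ojasiewicz length argument \cite{absil}. The proof of Theorem~\ref{thm:slice} uses an affine version of Kato's transport along a family of projections \cite{kato}.

\subsection{Organization}
Section~\ref{sec:prelim} gives the schedule, the main theorem and the results we cite. Section~\ref{sec:intuition} describes the obstacles through examples. Section~\ref{sec:slices} develops the geometry. Section~\ref{sec:app} proves the main theorem and examines its hypotheses, and Section~\ref{sec:conclusion} lists open problems.

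\section{Preliminaries}\label{sec:prelim}
We write $\mu$ for Lebesgue measure and $B(p,r)$ for the closed ball of radius $r$ about $p$.

\begin{definition}[Saddle Point]
A saddle point of $f$ is a critical point that is not a local minimizer. It is strict if the Hessian there has a negative eigenvalue.
\end{definition}

\begin{assumption}\label{ass}
The function $f:\R^d\to\R$ is real analytic, $\norm{\nabla^2f}_2\le L$ on an open convex set $\cX\subset\R^d$, and $0<\alpha\le\frac1{2L}$.
\end{assumption}

\begin{algorithm}[H]
\caption{Gradient Descent with Scheduled Weight Decay}\label{alg}
\textbf{Input:} step-size $\alpha$, anchor $a$, initial point $x_0$\\
\For{stage $n=2,3,\dots$}{
Set $h=2^{-n}$.\\
\For{each word of length at most $2^n/n$ in the four letters $(\pm h,0)$, $(0,\pm h)$}{
\emph{Probe:} take one step of \eqref{eq:main} for each letter $(s,\beta)$ of the word.\\
\emph{Descent phase:} take $2^{n^2}(k+1)$ steps of \eqref{eq:main} with $(s,\beta)=(1,h)$, where $k$ is the time at which the probe ended.
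}}
\end{algorithm}

The words, including the empty one, are listed in any fixed order. Thus $\beta_k\to0$, and $s_k=1$ outside a set of times of density zero.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following holds for almost every $(a,x_0)\in\R^d\times\R^d$. If the iterates of Algorithm~\ref{alg} lie in a compact subset of $\cX$, then they converge to a local minimizer of $f$.
\end{theorem}

In particular, when $\cX=\R^d$, the initializations that converge to a saddle point of any kind form a null set. Corollary~\ref{cor:bounded} gives a condition under which the compactness hypothesis holds.

We use three classical results. In the first, \emph{definable} means globally subanalytic. The definable sets include the semialgebraic sets and the graphs of analytic functions restricted to compact polytopes. They are closed under Boolean operations, products and projections. Hence closures, minima and maxima formed from definable data are definable.

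\begin{theorem}[\cite{bierstone,dries}]\label{thm:tame}\leavevmode
\begin{enumerate}
\item[(a)] A definable function on $(0,\varepsilon)$ either vanishes near $0$ or is asymptotic to $ct^q$ as $t\to0$, with $c\ne0$ and $q$ rational.
\item[(b)] A definable null subset of $\R$ is finite. The finite members of a definable family of sets have bounded cardinality.
\item[(c)] If $S\neq\emptyset$ is definable, then $\dim(\overline S\setminus S)<\dim S$. A definable map from a set of dimension at most $d$ to $\R^d$ has finite fibers over almost every point.
\item[(d)] If $f$ is analytic, $K$ is compact and $c\in\R$, then there are $C$ and $\theta\in(0,1)$ such that $|f(x)-c|^\theta\le C\norm{\nabla f(x)}$ for all $x\in K$ with $f(x)$ close enough to $c$.
\end{enumerate}
\end{theorem}

For vector fields $X,Y$, let $\cL(x)$ be the span at $x$ of $X$, $Y$ and all their iterated Lie brackets. The \emph{orbit} of $x$ is the set of points reached from $x$ by finitely many forward or backward flow segments of $X$ and $Y$.

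\begin{theorem}[Orbit Theorem, \cite{nagano,sussmann}]\label{thm:orbit}
If $X,Y$ are analytic, then each orbit is an immersed submanifold whose tangent space at each of its points $x$ is $\cL(x)$.
\end{theorem}

\begin{theorem}[Ball-Box Theorem, {\cite[Chapter 2]{montgomery}}]\label{thm:ballbox}
Let $X,Y$ be smooth vector fields on an affine space $A$, with $\dim\cL(z)=\dim A$. There are $C$ and $\nu\ge1$ such that every $y\in A$ near $z$ is reached from $z$, in time at most $C\norm{y-z}^{1/\nu}$, by a solution of $\dot x=u_1(t)X(x)+u_2(t)Y(x)$ with measurable controls satisfying $|u_1|+|u_2|\le1$.
\end{theorem}

\section{Intuition}\label{sec:intuition}
For $f(x,y)=x^4+10x^2y^2-y^4$, a gradient step multiplies $x$ by $1-\alpha(4x^2+20y^2)$ and $y$ by $1-\alpha(20x^2-4y^2)$. Near the origin, the cone $|y|\le|x|/2$ is therefore invariant and is attracted to the saddle. To escape, the iterate has to be carried into another region. For a general analytic function, the region of lower values may be a thin curved cusp.

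The probes provide this motion. Small steps of both signs along $X=\alpha\nabla f$ and $Y=x-a$ produce motion along their Lie brackets. If $f(x)=\frac12x^THx$, the brackets are constant fields that span the Krylov space of $Ha,H^2a,\dots$. This is a proper subspace when $H$ has a repeated eigenvalue, but for almost every $a$ the missing directions are redundant by symmetry. Section~\ref{sec:slices} proves that, for the purpose of finding lower values, the missing directions are redundant for every analytic $f$. So from a saddle in the reachable subspace, some short word leads to a lower point.

Two difficulties remain, because the method cannot undo a failed probe. First, when critical points are not isolated, failed probes can move the iterate along the critical set, so that each word is tried at the wrong place. The weight decay prevents this by returning the iterate to one of finitely many points. Second, a descent phase can end while the iterate is in transit between two such points. The randomness of $x_0$ makes this happen only finitely often.

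\section{Invariant Slices and Reachable Points}\label{sec:slices}
\subsection{Setup}
In this section $f$ is any analytic function on $\R^d$. Let $\cG$ be the smallest linear space of maps $\R^d\to\R^d$ that contains $x\mapsto\nabla f(x+\xi(x))$ whenever it contains $\xi$. Its elements are analytic.

\begin{definition}[Slice]
Let $V(x)=\{\xi(x):\xi\in\cG\}$. The slice through $x$ is the affine space $A(x)=x+V(x)$. Let $\Omega$ be the set of points at which $\dim V(x)$ is largest.
\end{definition}

\begin{lemma}\label{lem:slice}
$V(x)$ is the smallest linear subspace $W$ with $\nabla f(x+W)\subset W$. The complement of $\Omega$ is null, and for $a\in\Omega$:
\begin{enumerate}
\item[(a)] $\Omega\cap A(a)$ is dense in $A(a)$, and $A(x)=A(a)$ for every $x\in\Omega\cap A(a)$;
\item[(b)] if $\nabla f(p)+\lambda(p-a)=0$ for some $\lambda>0$, then $p\in A(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
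By construction $\nabla f(x+V(x))\subset V(x)$. If $\nabla f(x+W)\subset W$, the maps with $\xi(x)\in W$ form a linear space closed under the operation that defines $\cG$, so $V(x)\subset W$. It follows that
\begin{equation}\label{eq:nested}
y\in A(x)\quad\Longrightarrow\quad A(y)\subset A(x).
\end{equation}
Given $a\in\Omega$, choose elements of $\cG$ whose values at $a$ form a basis of $V(a)$. Their Gram determinant is analytic and nonzero at $a$. It is therefore nonzero almost everywhere in $\R^d$ and on a dense subset of $A(a)$. Every point where it is nonzero belongs to $\Omega$. With \eqref{eq:nested}, this proves that $\Omega$ has full measure and proves (a). In (b) we have $a=p+\nabla f(p)/\lambda\in A(p)$, so $A(a)\subset A(p)$. The two are equal because $A(a)$ has the largest dimension.
\end{proof}

\subsection{Local Minimizers on a Slice}
\begin{theorem}\label{thm:slice}
Let $x\in\Omega$. For every $y\in\R^d$ there is $y'\in A(x)$ with
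\[
f(y')=f(y),\qquad \norm{y'-x}\le\norm{y-x}.
\]
Consequently, for $a\in\Omega$, every local minimizer of $f|_{A(a)}$ is a local minimizer of $f$.
\end{theorem}
\begin{proof}
Let $\gamma(t)=x+t(y-x)$. Choose $\xi_i\in\cG$ whose values at $x$ form a basis of $V(x)$, and let $\Xi(t)$ have columns $\xi_i(\gamma(t))$. Outside a discrete set of $t$, the matrix
\[
P(t)=\Xi(\Xi^T\Xi)^{-1}\Xi^T
\]
is the orthogonal projector onto $V(\gamma(t))$. Its entries are bounded quotients of analytic functions of one variable, so $P$ extends to an analytic family of orthogonal projectors on all of $\R$. By continuity,
\begin{equation}\label{eq:invariant}
(I-P(t))\,\nabla f\big(\gamma(t)+P(t)v\big)=0\qquad\text{for all $t$ and $v$.}
\end{equation}
Differentiating $P^2=P$ gives $P\dot PP=0$.

Let $v$ solve the linear equation
\[
\dot v=\dot Pv-P\dot\gamma,\qquad v(1)=0.
\]
The function $w=(I-P)v$ satisfies $\dot w=-P\dot Pv=-P\dot Pw$ and $w(1)=0$. Hence $w\equiv0$, that is, $v=Pv$. It follows that
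\[
P(\dot\gamma+\dot v)=P\dot PPv=0.
\]
By \eqref{eq:invariant}, the curve $\gamma+v$ moves orthogonally to $\nabla f$, so $f$ is constant along it. The curve ends at $y$ and starts at $y'=x+v(0)\in A(x)$. Finally $\langle v,\dot Pv\rangle=0$, so $\left|\frac{d}{dt}\norm v^2\right|\le2\norm v\norm{y-x}$. This gives $\norm{v(0)}\le\norm{y-x}$.

Now suppose that $z\in A(a)$ is not a local minimizer of $f$, and let $\varepsilon>0$. Choose $y\in B(z,\varepsilon)$ with $f(y)<f(z)$, and $x\in\Omega\cap A(a)\cap B(z,\varepsilon)$. Then $y'\in A(x)=A(a)$, $f(y')<f(z)$ and $\norm{y'-z}\le3\varepsilon$. So $z$ is not a local minimizer of $f|_{A(a)}$.
\end{proof}

\subsection{Reaching Lower Points}
From now on $X(x)=\alpha\nabla f(x)$ and $Y(x)=x-a$.

\begin{proposition}\label{prop:brackets}
$V(a)\subset\cL(x)$ for every $x\in\R^d$.
\end{proposition}
\begin{proof}
A smooth complete vector field that is tangent to every orbit restricts to a vector field on each orbit. Along an integral curve, the set of times spent in a given orbit is open, so the curve stays in one orbit. The flow of the field therefore acts on each orbit by diffeomorphisms, and by Theorem~\ref{thm:orbit} its differential preserves $\cL$.

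Let $W=\bigcap_x\cL(x)$. Apply this observation to $Y$ and to a constant field $w\in W$. Their flows are dilations and translations, whose differentials are multiples of the identity. For $t>0$ we obtain
\[
\nabla f\big(a+t(x-a)+w\big)\in\cL\big(a+t(x-a)+w\big)=\cL(x).
\]
Letting $t\to0$ gives $\nabla f(a+w)\in\cL(x)$ for all $x$. Thus $\nabla f(a+W)\subset W$, and $V(a)\subset W$ by Lemma~\ref{lem:slice}.
\end{proof}

\begin{corollary}\label{cor:word}
Let $a\in\Omega$, and suppose that $z\in A(a)$ is not a local minimizer of $f$. There are $C,b>0$ such that every sufficiently late stage $n$ contains a word with the following property. Its probe takes every $x\in B(z,1)$ to a point $w$ with
\[
f(w)\le f(z)-n^{-b}+C\big(\norm{x-z}+2^{-n/2}\big).
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:slice}, the definable function $r\mapsto f(z)-\min_{A(a)\cap B(z,r)}f$ is positive on $(0,1)$. By Theorem~\ref{thm:tame}(a), it is at least $r^q$ for some $q>0$ and all small $r$.

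The fields $X,Y$ are tangent to $A(a)$, and Proposition~\ref{prop:brackets} shows that Theorem~\ref{thm:ballbox} applies to their restrictions. Take $r=n^{-2\nu}$ and $b=2\nu q$. For large $n$ we obtain controls $u_1,u_2$, of duration $S\le1/n$, that steer $z$ to a point $y$ with $f(y)\le f(z)-n^{-b}$.

Let $h=2^{-n}$, and split $[0,S]$ into $O(h^{-1/2})$ intervals $J$ of length at most $\sqrt h$. For each $J$, take $\lfloor|\int_Ju_1|/h\rfloor$ steps $x\mapsto x\pm hX(x)$, with the sign of $\int_Ju_1$. Then do the same for $u_2$ and $Y$. These steps are letters, and there are at most $S/h\le2^n/n$ of them.

For starting points in $B(z,1)$, all points involved lie in a fixed ball, on which $X,Y$ are bounded and Lipschitz. From a common point $x$, both the exact flow over $J$ and the letters for $J$ produce
\[
x+\Big(\int_Ju_1\Big)X(x)+\Big(\int_Ju_2\Big)Y(x)+O(h).
\]
Each letter is $(1+O(h))$-Lipschitz, so every subword has Lipschitz constant $O(1)$. Summing the errors gives $\norm{w-y}=O(\norm{x-z}+\sqrt h)$, which proves the claim.
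\end{proof}

\section{Application to Optimization}\label{sec:app}
We work under Assumption~\ref{ass} and fix a compact convex polytope $K\subset\cX$. Put
\[
F_\lambda(x)=f(x)+\frac\lambda2\norm{x-a}^2.
\]
A descent phase of stage $n$ is gradient descent on $F_\lambda$ with step-size $\alpha$ and $\lambda=2^{-n}/\alpha$. Whenever a phase is under discussion, $\lambda$ denotes this value. Since $\alpha\norm{\nabla^2F_\lambda}_2\le\frac34$ on $\cX$, consecutive iterates $x,x^+\in K$ of a phase satisfy
\begin{equation}\label{eq:descent}
F_\lambda(x)-F_\lambda(x^+)\ge\frac\alpha2\norm{\nabla F_\lambda(x)}^2=\frac12\norm{\nabla F_\lambda(x)}\norm{x^+-x}.
\end{equation}

\subsection{Generic Anchors}
\begin{lemma}\label{lem:anchor}
For almost every $a$ there are a finite set $Z\subset K$ and positive integers $N,M$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is $\kappa>0$ such that $\norm{\nabla F_\lambda(x)}\ge\kappa\lambda$ whenever $\lambda>0$ is small, $x\in K$ and $\dist(x,Z)\ge\varepsilon$.
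\item[(b)] For small $\lambda>0$, $F_\lambda$ has at most $N$ critical points in $K$. Each lies within $\lambda^{1/N}$ of $Z$, and every eigenvalue of $\nabla^2F_\lambda$ there has modulus at least $\lambda^N$.
\item[(c)] For small $\lambda>0$, $\norm{\nabla F_\lambda(x)}\ge\lambda^M$ at every $x\in K$ whose distance from these critical points is at least $\lambda^{2N+2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The definable set $S=\{(x,t\nabla f(x)):x\in K,\ \nabla f(x)\ne0,\ t>0\}$ has dimension at most $d+1$. Let
\[
\Lambda=\{(z,v)\in\overline S:\nabla f(z)=0\}\ \cup\ \{(z,0):z\in K,\ \nabla f(z)=0\}.
\]
The first part lies in $\overline S\setminus S$, so $\dim\Lambda\le d$. Apply Theorem~\ref{thm:tame}(c) to the map $(z,v)\mapsto z+v$ on $\Lambda$. It shows that $Z=\{z:(z,a-z)\in\Lambda\}$ is finite for almost every $a$.

If (a) fails, there are $\lambda_i\to0$ and $y_i\to z$ in $K$ with $\dist(y_i,Z)\ge\varepsilon$ and $\nabla f(y_i)/\lambda_i\to a-z$. Then $\nabla f(z)=0$ and $(z,a-z)\in\Lambda$. So $z\in Z$, a contradiction.

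For fixed $\lambda>0$, $F_\lambda$ has a degenerate critical point exactly when $a$ is a critical value of $x\mapsto x+\nabla f(x)/\lambda$. By the theorems of Sard and Fubini, for almost every $a$ the set of $\lambda$ with a degenerate critical point in $K$ is null. It is definable, hence finite. So for small $\lambda$ the critical points in $K$ are nondegenerate, and their number is bounded by Theorem~\ref{thm:tame}(b). The smallest modulus of an eigenvalue at these points is positive, and their largest distance to $Z$ tends to zero by (a). Both quantities are definable in $\lambda$, so Theorem~\ref{thm:tame}(a) gives (b).

The points considered in (c) form a compact set on which $\nabla F_\lambda\ne0$. When this set is nonempty, the minimum of $\norm{\nabla F_\lambda}$ on it is positive and definable in $\lambda$. Theorem~\ref{thm:tame}(a) gives (c).
\end{proof}

\subsection{Descent Phases}
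\begin{proposition}\label{prop:settle}
Let $a$ be as in Lemma~\ref{lem:anchor}. For almost every $x_0$ whose iterates stay in $K$, all but finitely many descent phases end within $\lambda^{2N+2}$ of a local minimizer of $F_\lambda$ that lies in $K$.
\end{proposition}
\begin{proof}
Put $\sigma=\lambda^N$, $R=\lambda^{N+1}$ and $\rho=\lambda^{2N+2}$. All estimates are for small $\lambda$. The Hessian is Lipschitz near $K$, so for each critical point $p\in K$ of $F_\lambda$ and each $x\in B(p,R)$,
\begin{equation}\label{eq:local}
\norm{\nabla^2F_\lambda(x)-\nabla^2F_\lambda(p)}_2\le\frac\sigma8,\qquad
\norm{\nabla F_\lambda(x)}\ge\frac\sigma2\norm{x-p}.
\end{equation}
If $p$ is a local minimizer, the gradient step is a contraction of $B(p,\rho)$ that fixes $p$. It therefore suffices to show that late phases enter such a ball.

\emph{Few points stay long near a saddle.} Let $p\in K$ be a saddle of $F_\lambda$. Let $E(p,\tau)$ be the set of points of $B(p,R)$ that remain there for $\tau$ gradient steps on $F_\lambda$. Write the difference of two such trajectories as $u+v$, with $u$ in the negative and $v$ in the positive eigenspace of $\nabla^2F_\lambda(p)$. If $\norm v\le\norm u$, then \eqref{eq:local} gives
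\[
\norm{u^+}\ge\Big(1+\frac{3\alpha\sigma}4\Big)\norm u,\qquad
\norm{v^+}\le\Big(1+\frac{\alpha\sigma}4\Big)\norm u\le\norm{u^+}.
\]
So each line parallel to a fixed negative eigenvector meets $E(p,\tau)$ in a set of diameter at most $2R(1+\alpha\sigma/2)^{-\tau}$. By Fubini's theorem,
\begin{equation}\label{eq:thin}
\mu(E(p,\tau))\le e^{-\alpha\sigma\tau/4}.
\end{equation}

\emph{Long stays occur only finitely often.} On $K$, every step of Algorithm~\ref{alg} differs from the identity by a $\frac34$-Lipschitz map. Hence two runs in $K$ with the same anchor satisfy $\norm{x_k-x_k'}\ge4^{-k}\norm{x_0-x_0'}$. For a time $k$ in a phase, put $\tau_k=\lceil(k+1)\lambda^{-N-1}\rceil$. By \eqref{eq:thin}, the set of $x_0$ whose run stays in $K$ and has $x_k\in E(p,\tau_k)$ for some saddle $p\in K$ has measure at most
\[
N\,4^{dk}\exp\Big(-\frac{\alpha(k+1)}{4\lambda}\Big)\le2^{-k}.
\]
Each time belongs to at most two phases. By the Borel--Cantelli lemma, for almost every $x_0$ only finitely many of these events occur. Fix such an $x_0$.

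\emph{The phases are long enough.} Suppose that a late phase starts at time $k$ and never comes within $\rho$ of a local minimizer in $K$. By Lemma~\ref{lem:anchor}(c) and \eqref{eq:descent}, at most $Q=\lambda^{-2M-1}$ of its iterates are farther than $\rho$ from all critical points in $K$.

Let $i\le j$ be the first and last visits of the phase to $B(p,\rho)$, for a saddle $p$. Then $F_\lambda(x_i)-F_\lambda(x_j)\le\rho^2/\alpha$. By \eqref{eq:descent}, $\norm{\nabla F_\lambda(x_l)}\le2\rho/\alpha$ for $i\le l<j$. If such an $x_l$ lies in $B(p,R)$, then \eqref{eq:local} gives
\[
\norm{x_{l+1}-p}\le\frac{4\rho}{\alpha\sigma}+2\rho\le R.
\]
By induction $x_i\in E(p,j-i)$. Hence $j-i<\tau_i$, and so $j+2\le3\lambda^{-N-1}(i+1)$.

The phase is covered by at most $N$ intervals $[i,j]$ of this kind and at most $Q$ other times. Taking the intervals in order of their starting times, we find that the phase ends by time
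\[
(3\lambda^{-N-1})^N(k+1+Q)\le2^{O(n)}(k+1).
\]
For large $n$ this contradicts its length $2^{n^2}(k+1)$.
\end{proof}

\subsection{Convergence of the Iterates}
A \emph{round} is a probe together with the descent phase that follows it. Let $e_m$ be the last iterate of round $m$, and let $w_m$ be the point at which its probe ends.

\begin{proposition}\label{prop:converge}
Every run in $K$ that satisfies the conclusion of Proposition~\ref{prop:settle} converges to a point $z\in Z$. Moreover $\norm{e_m-z}=O(2^{-n/N})$, where $n$ is the stage of round $m$.
\end{proposition}
\begin{proof}
Here $o(1)$ refers to $m\to\infty$. By Lemma~\ref{lem:anchor}(b), there are $z_m\in Z$ with $\norm{e_m-z_m}=O(2^{-n/N})$. A probe travels a distance $O(1/n)$, so all of its iterates are within $o(1)$ of $z_{m-1}$.

\emph{The values converge.} During a phase $F_\lambda$ decreases, and $F_\lambda-f=O(\lambda)$ on $K$. Thus $f(z_m)\le f(z_{m-1})+o(1)$. Since $Z$ is finite, $f(z_m)$ is eventually equal to a constant $c$. Every value of $F_\lambda$ in phase $m$ lies between $F_\lambda(e_m)$ and $F_\lambda(w_m)$, so $f(x_k)\to c$. Let $C,\theta$ be given by Theorem~\ref{thm:tame}(d).

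Put $D=1+4\max_{x\in K}\norm{x-a}$, and call an iterate of a phase \emph{slow} if $\norm{\nabla f(x)}\le D\lambda$. For large $m$ the point $e_m$ is slow, because $\norm{\nabla F_\lambda(e_m)}\le\lambda^{2N+2}/\alpha$. Let $y_m$ be the first slow iterate of phase $m$.

\emph{The motion before $y_m$ is short.} A step from an iterate that is not slow has the form $x^+=x-\alpha(\nabla f(x)+r)$, with $\norm r\le\frac14\norm{\nabla f(x)}$. Since $\alpha L\le\frac12$, we have $\norm{\nabla f(x^+)}\le2\norm{\nabla f(x)}$ and
\[
f(x)-f(x^+)\ge\Big(\frac34-\frac{25}{64}\Big)\alpha\norm{\nabla f(x)}^2\ge\frac14\norm{\nabla f(x)}\norm{x^+-x}.
\]
Applying Theorem~\ref{thm:tame}(d) at both $x$ and $x^+$ gives $|t-c|^\theta\le2C\norm{\nabla f(x)}$ for all $t\in[f(x^+),f(x)]$. Therefore
\[
\norm{x^+-x}\le8C\int_{f(x^+)}^{f(x)}|t-c|^{-\theta}\,dt.
\]
Sum this from $w_m$ to $y_m$. The range of integration shrinks to $c$ and $\theta<1$, so the total length is $o(1)$. In particular $\norm{y_m-z_{m-1}}=o(1)$.

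\emph{The motion after $y_m$ stays near $z_{m-1}$.} At a slow iterate, $|f-c|\le(CD\lambda)^{1/\theta}=o(\lambda)$. Hence
\[
0\le\Delta_m:=\frac{F_\lambda(y_m)-F_\lambda(e_m)}{\lambda}=\frac12\norm{z_{m-1}-a}^2-\frac12\norm{z_m-a}^2+o(1).
\]
Since $Z$ is finite, $\norm{z_m-a}$ is eventually nonincreasing and then constant. So $\Delta_m\to0$.

Fix $\varepsilon>0$ such that distinct points of $Z$ are more than $3\varepsilon$ apart. By \eqref{eq:descent}, every step between $y_m$ and $e_m$ has length $o(1)$. By \eqref{eq:descent} and Lemma~\ref{lem:anchor}(a), those steps that start in the shell $\varepsilon\le\norm{x-z_{m-1}}\le2\varepsilon$ have total length at most $2\Delta_m/\kappa=o(1)$. For large $m$ the iterates cannot cross this shell. Thus the whole round stays in $B(z_{m-1},2\varepsilon)$, and $z_m=z_{m-1}$. Since $\varepsilon$ can be arbitrarily small, the run converges.
\end{proof}

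\subsection{Avoidance of All Saddle Points}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every compact subset of $\cX$ lies in a polytope $K\subset\cX$ with rational vertices, so it suffices to treat one $K$. The set of exceptional pairs is Borel. By Fubini's theorem, we may fix $a\in\Omega$ as in Lemma~\ref{lem:anchor} and then $x_0$ as in Proposition~\ref{prop:settle}.

By Proposition~\ref{prop:converge}, the run converges to a point $z$. This point is a limit of critical points of the functions $F_\lambda$, so $z\in A(a)$ by Lemma~\ref{lem:slice}(b).

Suppose that $z$ is not a local minimizer. For large $n$, let $m$ be the round of stage $n$ that uses the word of Corollary~\ref{cor:word}. Both $e_{m-1}$ and $e_m$ are within $O(2^{-n/N})$ of $z$. Therefore
\[
f(z)-O(2^{-n/N})\le F_\lambda(e_m)\le F_\lambda(w_m)\le f(z)-n^{-b}+O\big(2^{-n/N}+2^{-n/2}\big).
\]
This is false for large $n$.
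\end{proof}

The next statement needs no global Lipschitz bound and no hypothesis on the run. It covers every polynomial whose top-degree part is positive definite.

\begin{corollary}\label{cor:bounded}
Let $f$ be analytic, with $\langle\nabla f(x),x\rangle>0$ for $\norm x\ge R$. For every sufficiently small $\alpha>0$ and almost every $(a,x_0)\in B(0,R)^2$, Algorithm~\ref{alg} converges to a local minimizer of $f$.
\end{corollary}
\begin{proof}
Let $\cX$ be the open ball of radius $10R$ about the origin. Take $\alpha$ so small that Assumption~\ref{ass} holds, $2\alpha\norm{\nabla f}\le R$ on $\cX$, and $\alpha\norm{\nabla f(x)}^2\le\langle\nabla f(x),x\rangle$ for $R\le\norm x\le9R$. Then
\[
\norm{x-\alpha'\nabla f(x)}\le\max(\norm x,2R)\qquad\text{for }0\le\alpha'\le2\alpha,\ \norm x\le9R.
\]
Suppose that a round starts in $B(0,3R)$. Each letter gives $\norm{x^+-a}\le(1+h)\norm{x-a}+hR/2$, and there are at most $1/(2h)$ letters. So $\norm{x-a}\le e^{1/2}(4R+R/4)<8R$ during the probe, which stays in $B(0,9R)$.

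A descent step is $x^+=(1-h)\big(x-\frac{\alpha}{1-h}\nabla f(x)\big)+ha$. It multiplies $\max(\norm x-2R,0)$ by at most $1-h$. The phase has at least $4/h$ steps and $7e^{-4}<1$, so it ends in $B(0,3R)$. By induction the run stays in $B(0,9R)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Necessity of the Hypotheses}
Call a method a \emph{span method} if each of its iterates is a linear combination of $a$, $x_0$ and the gradients at earlier iterates. The coefficients may be random and may depend on $f$ in any way.

\begin{proposition}[Smooth Objectives]
There is a $C^\infty$ function $f:\R^3\to\R$, with bounded Hessian and $\langle\nabla f(x),x\rangle>0$ for $\norm x\ge2$, and a nonempty open set of pairs $(a,x_0)$ from which no span method converges to a local minimizer.
\end{proposition}
\begin{proof}
Let $\chi$ be a smooth function on the unit sphere, supported in $\{u_3>\frac12\}$, with $\chi(0,0,1)=1$. Let $\zeta$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $f(0)=0$ and
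\[
f(x)=r^2e^{-1/r}\big(1-2\zeta(r)\chi(x/r)\big),\qquad r=\norm x>0.
\]
This function is smooth, has bounded Hessian, and is radial and increasing for $r\ge2$. The origin is a saddle, because $f(0,0,t)<0$ for $0<t\le1$.

For $(a,x_0)$ near $((1,0,0),(0,1,0))$, the plane spanned by $a$ and $x_0$ misses the support of $\chi$. On this plane the gradient is radial, so a span method never leaves it. The only critical point of $f$ in the plane is the origin.
\end{proof}

\begin{remark}
A schedule for \eqref{eq:main} must contain negative coefficients or long steps if Theorem~\ref{thm:main} is to hold. Take $f(x)=x^3+x^4$, $\cX=(-2,2)$ and $a,x_0\in(0,1)$. If $s_k,\beta_k\ge0$ and $\alpha s_kL+\beta_k\le1$ for all $k$, the iterates stay in $[0,1]$. The only local minimizer is $-\frac34$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For analytic objectives, two random points and two fixed scalar sequences suffice to reach a local minimizer, with no assumption on the saddles. The anchor makes the relevant directions reachable and stops drift along the critical set. The initial point ensures that descent phases finish on time. We leave three questions open.

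{\bf Initialization.} Proposition~\ref{prop:settle} varies $x_0$ with $a$ fixed, so our proof does not cover the choice $a=x_0$. We do not know whether a single random point is enough for a fixed schedule.

{\bf Step-size.} The probes use small negative step-sizes and negative decay. It would be interesting to know whether some rule for choosing long positive steps gives the same guarantee without weight decay.

{\bf Speed of convergence.} The hardness results of \cite{murty,anandkumar} leave little hope for a bound that is polynomial in the dimension, and gradient descent can be exponentially slow even among strict saddles \cite{du}. Our schedule is far slower than these results require. Is there one that avoids all saddles and still converges at a polynomial rate near nondegenerate minimizers?

\end{document}
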